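\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Stiffness-independent error estimate with sharp index dependence for the semi-implicit method of sphere-constrained high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-implicit scheme of sphere-constrained high-index saddle dynamics is known to be first-order accurate on finite time intervals, with a constant that depends on the norm of the implicit linear operator and on the index $k$. We prove that, if the step size $\tau$ makes $\tau(1+\ln k)$ small, the errors of the state variable and of every directional vector are at most $Q\tau(1+\ln k)$. The stiff part of the operator is assumed symmetric and dissipative, and its norm is arbitrary. The constant $Q$ and the smallness threshold depend only on the final time, local bounds of the remaining force in the energy norm, the size of the stiff operator on the initial data, and an energy-norm bound of the exact state. Quadratic energies with uniformly bounded Hessians show that the factor $\ln k$ is attained. Deleting one term of the scheme gives a cheaper method whose error is at most $Q\tau$ under the same assumptions.

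\medskip
\noindent{\bf Keywords} Saddle point, Constrained saddle dynamics, Semi-implicit, Stiffness, Index-robust, Error estimate

\noindent{\bf MR Subject Classification} 37M05, 65L20, 65M15
\end{abstract}

\section{Introduction}
High-index saddle dynamics \cite{YZZ} computes a saddle point of prescribed Morse index $k$ by evolving a state variable together with $k$ orthonormal directions. Its constrained version \cite{YHZ} applies when the state lies on a sphere, as it does for excited states of Bose--Einstein condensates; see \cite{ZLQ} for a related dynamics. Such problems come from discretized differential equations, so the linear part of the force is stiff, and the index of interest may be large. A useful error estimate should therefore say how its constant depends on the stiffness and on the index.

First-order estimates for explicit schemes were proved in \cite{Z3,Z3c}. A semi-implicit scheme for the unconstrained dynamics was studied in \cite{Luo}, and Zhang, Zhang and Zheng \cite{ZZZ} proved the bound $Q\tau$ for its sphere-constrained counterpart. In \cite{ZZZ}, both $Q$ and the admissible step size depend on $k$ and on the norm of the operator that is treated implicitly. Later work includes Runge--Kutta schemes \cite{Miao} and the convergence of the constrained iterations to a saddle point \cite{DuShi,HuGra}.

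Two results are closest to ours. The index-robust estimate of \cite[Theorem 2]{Z3c} concerns the explicit scheme and the average error of the directions. It requires relaxation parameters of size $O(1/k)$, so it covers a time interval of length $O(1/k)$ of the unscaled dynamics. Zhang, Zheng and Zhu \cite{ZZZhu} proved mesh-independent estimates for unconstrained semilinear elliptic problems with fixed $k$, using a different, retraction-free scheme. They point out that Gram--Schmidt schemes had been analyzed in that setting only for $k=1$, under an assumed bound on the numerical solution, and that the orthonormalization is the main obstacle for $k>1$.

In this paper we analyze the scheme of \cite{ZZZ} itself and prove the error bound $Q\tau(1+\ln k)$ on $[0,T]$ for small $\tau(1+\ln k)$. Under the hypotheses of \cite{ZZZ}, $Q$ depends only on $T$ and the Lipschitz constant. The bound also holds for a symmetric dissipative linear part of arbitrary norm and for nonlinearities that are only locally Lipschitz in the energy norm, such as the Gross--Pitaevskii nonlinearity in three dimensions. In that case $Q$ also depends on the size of the stiff operator on the initial data and on an energy-norm bound of the exact state. Nothing is assumed about the numerical solution, and the step size is not tied to the stiffness. We then show that the factor $\ln k$ cannot be improved, and that it disappears when one term of the scheme is deleted.

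The proof undoes the orthonormalization. We multiply the numerical directions by a suitable triangular matrix and obtain a perturbed Euler scheme for a semilinear parabolic system, which we estimate in the spectral norm. The link between orthonormal frames and linear matrix equations is classical in QR methods \cite{DRV,DV}. We also use standard parabolic smoothing arguments \cite{Henry,Thomee}, the Dirichlet quotient \cite{BT}, the logarithmic norm of triangular truncation \cite{KP}, and the Toda flow \cite{Symes}. The new ingredients are the one-step identity of Theorem \ref{onestep}, the stability argument that absorbs its stiff defect, and the example of Section \ref{secsharp}.

Section 2 states the scheme and the assumptions. Section 3 contains estimates for the exact solution and for two linear recursions. The error estimate is proved in Section 4 and its sharpness in Section 5. Section 6 gives concluding remarks.

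\section{Problem formulation and semi-implicit scheme}
Let $E\in C^2(\R^d)$, $F=-\nabla E$, $J=-\nabla^2E$ and $1\le k<d$. The sphere-constrained dynamics of \cite{YHZ} is
\begin{equation}\label{dyn}
\left\{\begin{aligned}
\dot x&=\Big(I-xx^\top-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\dot v_i&=\Big(I-xx^\top-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i+xv_i^\top F(x),\quad 1\le i\le k.
\end{aligned}\right.
\end{equation}
Write $V=[v_1\cdots v_k]$ and $P=VV^\top$. We denote by $\|\cdot\|$ the Euclidean norm of a vector and the spectral norm of a matrix. The initial data $(x_0,V_0)$ satisfy
\begin{equation}\label{con}
\|x\|=1,\qquad V^\top x=0,\qquad V^\top V=I,
\end{equation}
and the solution then satisfies (\ref{con}) for all $t\ge0$ \cite{YHZ}.

Split $F(x)=\mathcal Lx+\mathcal N(x)$ with a matrix $\mathcal L$. Let $t_n=n\tau$, $N=\lfloor T/\tau\rfloor$, $V_n=[v_{1,n}\cdots v_{k,n}]$ and $P_n=V_nV_n^\top$. For $\theta\in\{0,1\}$ and $1\le n\le N$ we first compute
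\begin{equation}\label{sx}
\tilde x_n=x_{n-1}+\tau(I-2P_{n-1})\big(\mathcal L\tilde x_n+\mathcal N(x_{n-1})\big)-\tau x_{n-1}x_{n-1}^\top F(x_{n-1}),\qquad x_n=\frac{\tilde x_n}{\|\tilde x_n\|},
\end{equation}
and then, successively for $i=1,\dots,k$,
\begin{equation}\label{sv}
\left\{\begin{aligned}
\tilde v_{i,n}&=v_{i,n-1}+\tau\Big(I-x_nx_n^\top-2\theta\sum_{j<i}v_{j,n}v_{j,n}^\top\Big)J(x_n)\tilde v_{i,n}\\
&\qquad-\tau v_{i,n-1}v_{i,n-1}^\top J(x_n)v_{i,n-1}+\tau x_n\tilde v_{i,n}^\top F(x_n),\\
\hat v_{i,n}&=(I-x_nx_n^\top)\tilde v_{i,n},\qquad v_{i,n}=\mathrm{GS}\big(\hat v_{i,n},\{v_{j,n}\}_{j<i}\big).
\end{aligned}\right.
\end{equation}
Here GS orthogonalizes its first argument against the others and normalizes the result, so $(x_n,V_n)$ satisfies (\ref{con}).

The choice $\theta=1$ is exactly the scheme of \cite{ZZZ}. For $\theta=0$ the $k$ linear systems in (\ref{sv}) have the same matrix and can be solved in parallel. Dropping multiplier terms in favor of the Gram--Schmidt step is common in explicit schemes, where it was justified in \cite{Und}.

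The analysis in \cite{ZZZ} uses the following hypothesis.

\medskip
\noindent{\bf Assumption A.} The maps $J$, $\mathcal L$ and $\mathcal N$ are Lipschitz on $\R^d$ with constant $L_0$, and $\|\mathcal N(x)\|\le L_0(1+\|x\|)$.

\medskip
We work under a weaker one. Given a symmetric matrix $A\ge I$, set
$$\|Z\|_s:=\|A^{s/2}Z\|,\qquad s\in\{-1,0,1\},$$
for any vector or matrix $Z$ with $d$ rows. We call $\|\cdot\|_1$ the energy norm.

\medskip
\noindent{\bf Assumption B.} There are a symmetric matrix $A\ge I$, a nondecreasing function $L$ on $[1,\infty)$ and a number $K\ge1$ with the following properties.

(i) Let $G(x):=F(x)+Ax$. For $r\ge1$, $\|x\|_1,\|\check x\|_1\le r$ and $y\in\R^d$,
\begin{gather*}
\|G(x)\|\le L(r),\qquad \|\nabla G(x)y\|+\|(\mathcal L+A)y\|\le L(r)\|y\|_1,\\
\|(\nabla G(x)-\nabla G(\check x))y\|\le L(r)\|x-\check x\|_1\|y\|_1.
\end{gather*}

(ii) $\|Ax_0\|\le K$, $\|AV_0\|\le K$, and $\|x(t)\|_1\le K$ for $0\le t\le T$.

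\begin{rem}\label{exam}
(a) Assumption A implies Assumption B with $A=I$, $K=1$ and $L(r)=(3L_0+2)(1+r)$.

(b) Suppose that $J$ and $\mathcal N$ are as in Assumption A, while $\mathcal L$ is only symmetric with $\mathcal L\le L_0I$. Then (i) holds with $A=(L_0+1)I-\mathcal L$ and a function $L$ determined by $L_0$. The last bound in (ii) follows from the first two, with a larger $K$; see Remark \ref{auto}.

(c) Consider the Gross--Pitaevskii energy $\int_{\mathcal O}(\frac12|\nabla\phi|^2+\frac12\mathcal V\phi^2+\frac\beta4\phi^4)$ with $\mathcal O\subset\R^m$, $m\le3$ and $0\le\mathcal V\in L^\infty$. Restrict it to any finite-dimensional subspace of $H_0^1(\mathcal O)$, written in an $L^2$-orthonormal basis. Let $A$ be the Galerkin matrix of $-\Delta+\mathcal V+1$ and let $\mathcal L=I-A$. Then $G(\phi)=\phi-\beta\pi_h(\phi^3)$, where $\pi_h$ is the $L^2$ projection. By H\"older's inequality and $H_0^1\subset L^6$, (i) holds with $L(r)=C(1+|\beta|)r^3$ and $C$ independent of the subspace. For $\beta\ge0$, the last bound in (ii) follows from an upper bound on $E(x(t))$.
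\end{rem}

Throughout, we write
$$\eps:=\tau(1+\theta\ln k).$$
The letter $Q$ denotes positive constants that depend only on $T$, $K$ and the function $L$, and on the radius $r$ in statements that involve one. The phrase ``for small $\eps$'' refers to a threshold with the same dependence. In particular, neither depends on $\|A\|$, $d$, $k$, $n$ or $\tau$.

\section{Auxiliary estimates}
We use without comment that
$$\|Z\|_{-1}\le\|Z\|\le\|Z\|_1,\qquad\|ZC\|_s\le\|Z\|_s\|C\|,\qquad\|Z^\top\check Z\|\le\|Z\|_1\|\check Z\|_{-1}.$$
A bound for a linear map on vectors extends to matrices with the same constant, by applying it to $Zc$ for unit vectors $c$. The first $i$ columns of $Z$ form the matrix $Z^{[i]}$, and we put $P^{[i]}=V^{[i]}(V^{[i]})^\top$ and $P^{[0]}=0$.

Let $\mathcal U(X)$ keep the entries $X_{pq}$ with $p<q$ and replace the others by zero. For matrices with at most $k$ rows and columns,
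\begin{equation}\label{tri}
\|\mathcal U(X)\|\le\lceil\log_2k\rceil\,\|X\|.
\end{equation}
This bound is classical \cite{KP}. To see it, pad $X$ with zeros to a square matrix and halve the index set. The upper right block has norm at most $\|X\|$, and the two diagonal blocks form a direct sum to which the argument applies again.

Define
\begin{gather*}
M(x):=(I-xx^\top)J(x)+xF(x)^\top,\qquad B(x):=(I-xx^\top)\nabla G(x)+xG(x)^\top,\\
f(x,P):=G(x)-(xx^\top+2P)F(x).
\end{gather*}
Two terms $xx^\top A$ cancel in $M$, and we obtain
\begin{equation}\label{M}
M(x)=-A+B(x),\qquad x^\top M(x)=F(x)^\top\ \text{ if }\|x\|=1.
\end{equation}
For $\|x\|_1,\|\check x\|_1\le r$, Assumption B(i) gives
\begin{equation}\label{basic}
\begin{gathered}
\|F(x)\|_{-1}\le Q,\qquad \|F(x)-F(\check x)\|_{-1}+\|G(x)-G(\check x)\|\le Q\|x-\check x\|_1,\\
\|J(x)y\|_{-1}+\|\mathcal Ly\|_{-1}+\|B(x)y\|\le Q\|y\|_1,\qquad \|(B(x)-B(\check x))y\|\le Q\|x-\check x\|_1\|y\|_1.
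\end{gathered}
\end{equation}

The second equation of (\ref{dyn}) reads $\dot V=M(x)V-V\Gamma$, where $\Gamma=\diag(V^\top JV)+2\,\mathcal U(V^\top JV)$ is upper triangular. The solution of $\dot R=\Gamma R$, $R(0)=I$, is upper triangular with positive diagonal, and $Y:=VR$ solves $\dot Y=M(x)Y$. Thus $V$ is the orthonormal factor in the QR factorization of $Y$, and $P=\Pi(Y):=Y(Y^\top Y)^{-1}Y^\top$. The $d\times(k+1)$ matrix $u=[x\ \ Y]$ satisfies
\begin{equation}\label{par}
\dot u+Au=\Phi(u),\qquad u(0)=[x_0\ \ V_0],\qquad \Phi(u):=[\,f(x,\Pi(Y))\ \ \ B(x)Y\,].
\end{equation}
For $r\ge1$ let
$$\mathcal D_r:=\{u=[x\ \ Y]:\ \|u\|_1\le r,\ \sigma_{\min}(Y)\ge1/r\},$$
where $\sigma_{\min}$ is the smallest singular value. If $u\in\mathcal D_r$ and $Y=VR$ is the QR factorization, then $\|R^{\pm1}\|\le r$ and $\|V\|_1\le r^2$.

\begin{lem}\label{lip}
Let $u,\check u\in\mathcal D_r$, and let $V,\check V$ be the orthonormal factors of $Y,\check Y$. Under Assumption B(i), for $s\in\{0,1\}$ and $1\le i\le k$,
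\begin{gather*}
\|P^{[i]}-\check P^{[i]}\|_s+\|v_i-\check v_i\|_s\le Q\|Y-\check Y\|_s,\\
\|\Phi(u)\|\le Q,\qquad \|\Phi(u)-\Phi(\check u)\|\le Q\|u-\check u\|_1.
\end{gather*}
\end{lem}
\begin{proof}
Put $Z=Y^{[i]}$ and $\check Z=\check Y^{[i]}$. Both have energy norm at most $r$ and smallest singular value at least $1/r$. We have $P^{[i]}=Z(Z^\top Z)^{-1}Z^\top$ and
$$(Z^\top Z)^{-1}-(\check Z^\top\check Z)^{-1}=(Z^\top Z)^{-1}(\check Z^\top\check Z-Z^\top Z)(\check Z^\top\check Z)^{-1}.$$
Changing the three factors of $P^{[i]}$ one at a time gives the bound for the projectors. Next, $v_i=z/\|z\|$, where $z=(I-P^{[i-1]})y_i$ and $y_i$ is the $i$-th column of $Y$. Here $\|z\|=R_{ii}\ge1/r$, $\|z\|_1\le r^3$ and $\|z-\check z\|_s\le Q\|Y-\check Y\|_s$, which gives the bound for $v_i$. The bounds for $\Phi$ follow from (\ref{basic}), since a symmetric matrix $X$ satisfies $\|Xy\|\le\|X\|_1\|y\|_{-1}$; we apply this to $P$, $xx^\top$ and their differences.
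\end{proof}

\begin{lem}\label{reg}
Under Assumption B there is $r_0\le Q$ such that $u(t)\in\mathcal D_{r_0}$ on $[0,T]$. The function $g(t):=\Phi(u(t))$ is Lipschitz, and
$$\|g(t)\|\le Q,\qquad \|\dot u(0)\|\le Q,\qquad \|\dot g(t)\|\le Qt^{-1/2}\ \text{ for almost every }t.$$
\end{lem}
\begin{proof}
Suppose that a unit vector $w(t)$ solves $\dot w=-Aw+h+\nu w$ with a scalar $\nu(t)$. Let $\Lambda=\|w\|_1^2$ and $z=Aw-\Lambda w$. Since $z\perp w$ and $\dot w\perp w$,
\begin{equation}\label{dir}
\dot\Lambda=2z^\top\dot w=2z^\top(h-z)\le\tfrac12\|h\|^2.
\end{equation}
Fix a unit vector $c\in\R^k$ and apply this to $w=y/\|y\|$ with $y=Yc$. Then $h=B(x)w$, so $\dot\Lambda\le Q\Lambda$. As $\Lambda(0)\le K$, we get $\Lambda\le Q$. Moreover $|\frac d{dt}\ln\|y\||=|w^\top B(x)w-\Lambda|\le Q$. Hence $\|y\|\ge1/Q$ and $\|y\|_1\le Q$ uniformly in $c$, which proves the first claim.

Lemma \ref{lip} now shows that $g$ is bounded and Lipschitz, with $\|\dot g\|\le Q\|\dot u\|_1$ almost everywhere. Also $\|\dot u(0)\|\le 2K+Q$. Differentiating (\ref{par}) gives
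\begin{equation}\label{duh}
\dot u(t)=e^{-tA}\dot u(0)+\int_0^te^{-(t-s)A}\dot g(s)\,ds.
\end{equation}
Since $\|A^{1/2}e^{-tA}\|\le t^{-1/2}$, the function $\varphi=\|\dot u\|_1$ satisfies
$$\varphi(t)\le Qt^{-1/2}+Q\int_0^t(t-s)^{-1/2}\varphi(s)\,ds.$$
Insert this inequality into itself and use $\int_0^t(t-s)^{-1/2}s^{-1/2}ds=\pi$. The result is $\varphi(t)\le Qt^{-1/2}+Q\int_0^t\varphi$, and Gronwall's inequality gives $\varphi(t)\le Qt^{-1/2}$.
\end{proof}

\begin{rem}\label{auto}
In the setting of Remark \ref{exam}(b), $\|G(x)\|$ and $\|B(x)\|$ are bounded on the unit sphere in terms of $L_0$. The first paragraph of the proof then bounds $\|V(t)\|_1$ without using a bound on $\|x(t)\|_1$. Now apply (\ref{dir}) to $w=x$ and $h=G(x)-2PF(x)$. Since $\|h\|\le3\|G(x)\|+2\|V\|_1\|x\|_1$, we obtain a bound on $\|x(t)\|_1$ in terms of $L_0$, $T$, $\|Ax_0\|$ and $\|AV_0\|$.
\end{rem}

Let $S:=(I+\tau A)^{-1}$. The spectral theorem gives
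\begin{equation}\label{S}
\|SZ\|_s\le\|Z\|_s,\qquad \|S^pZ\|_1\le t_p^{-1/2}\|Z\|\ \ (p\ge1),\qquad \|(I-S)Z\|\le\tau^{1/2}\|Z\|_1.
\end{equation}
We shall compare the numerical solution with the sequence
\begin{equation}\label{ref}
\bar u_0=u(0),\qquad (I+\tau A)\bar u_n=\bar u_{n-1}+\tau g(t_n).
\end{equation}

\begin{lem}\label{cons}
Under Assumption B, for $1\le n\le N$,
$$\|A\bar u_n\|\le Q,\qquad \|\bar u_n-u(t_n)\|\le Q\tau,\qquad \|\bar u_n-u(t_n)\|_1+\|\bar u_n-\bar u_{n-1}\|_1\le Q\tau t_n^{-1/2}.$$
\end{lem}
\begin{proof}
Put $\zeta_n=g(t_n)-A\bar u_n$. Then $\zeta_0=\dot u(0)$, and for $n\ge1$ we have $\tau\zeta_n=\bar u_n-\bar u_{n-1}$ and $\zeta_n=S(\zeta_{n-1}+g(t_n)-g(t_{n-1}))$. Therefore
\begin{equation}\label{dduh}
\zeta_n=S^n\dot u(0)+\sum_{j=1}^n\int_{t_{j-1}}^{t_j}S^{n-j+1}\dot g(s)\,ds.
\end{equation}
For $s\in[t_{j-1},t_j]$ we have $t_n-s\in[t_{n-j},t_{n-j+1}]$. Thus (\ref{S}) and Lemma \ref{reg} give $\|\zeta_n\|\le Q$ and $\|\zeta_n\|_1\le Qt_n^{-1/2}$. This bounds $A\bar u_n$ and $\bar u_n-\bar u_{n-1}$.

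Let $\lambda>0$, $z=\tau\lambda$, $p\ge1$ and $t\in[t_{p-1},t_p]$. Both $e^{-t\lambda}$ and $(1+z)^{-p}$ lie between $e^{-pz}$ and $(1+z)^{1-p}$. Furthermore,
\begin{gather*}
(1+z)^{1-p}-(1+z)^{-p}\le\frac z{1+pz},\\
(1+z)^{-p}-e^{-pz}=\int_0^z\frac{ps}{(1+s)^{p+1}}e^{-p(z-s)}ds\le\frac{1-e^{-pz}}p.
\end{gather*}
It follows that $|e^{-t\lambda}-(1+z)^{-p}|\le2\tau\min\{\lambda,1/t_p\}$, so that
$$\|A^{-1}(e^{-tA}-S^p)\|\le2\tau,\qquad \|A^{-1/2}(e^{-tA}-S^p)\|\le2\tau t_p^{-1/2}.$$
Since $\bar u_n-u(t_n)=A^{-1}(\dot u(t_n)-\zeta_n)$, subtracting (\ref{dduh}) from (\ref{duh}) and using Lemma \ref{reg} proves the other two bounds.
\end{proof}

The scheme will produce a small matrix that multiplies the stiff term from the right. The next lemma shows that such a factor does not destroy the smoothing in (\ref{S}), even if it changes arbitrarily from step to step.

\begin{lem}\label{smooth}
Let $\xi_0=0$ and $\xi_j+\tau A\xi_j(I+C_j)=\xi_{j-1}+\tau q_j$ for $1\le j\le n$, where $\xi_j,q_j\in\R^{d\times m}$, $C_j\in\R^{m\times m}$ and $\|C_j\|\le1/4$. Then
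$$\|\xi_n\|_1\le3\tau\sum_{j=1}^nt_{n-j+1}^{-1/2}\|q_j\|.$$
\end{lem}
\begin{proof}
For complex $z$ with $|\arg z|\le\pi/4$ we have $|1+\tau z|-\tau|z|/4\ge1+\tau|z|/4$. Hence $\psi_l(z):=(I+\tau z(I+C_l))^{-1}$ is analytic on this sector, with norm at most $(1+\tau|z|/4)^{-1}$. The product $\Psi_j:=\psi_j\psi_{j+1}\cdots\psi_n$ then satisfies
$$\|\Psi_j(z)\|\le(1+t_{n-j+1}|z|/4)^{-1}.$$
Let $\mathcal E_\lambda$ be the spectral projectors of $A$. Multiplying the recursion from the left by $\mathcal E_\lambda$ gives $\mathcal E_\lambda\xi_n=\tau\sum_j\mathcal E_\lambda q_j\Psi_j(\lambda)$. Apply Cauchy's formula to $z^{1/2}\Psi_j(z)$ on the boundary $\mathcal G$ of the sector, which is allowed because the integrand decays like $|z|^{-3/2}$. Summing over $\lambda$ gives
$$A^{1/2}\xi_n=\tau\sum_{j=1}^n\frac1{2\pi\mathrm i}\int_{\mathcal G}z^{1/2}(zI-A)^{-1}q_j\Psi_j(z)\,dz.$$
On $\mathcal G$ we have $\|(zI-A)^{-1}\|\le\sqrt2/|z|$. The claim follows from
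$$\frac{\sqrt2}\pi\int_0^\infty\frac{ds}{s^{1/2}(1+ts/4)}=2\sqrt2\,t^{-1/2}.\qedhere$$
\end{proof}

\section{Numerical analysis for semi-implicit scheme}
We first show that one step of (\ref{sx})--(\ref{sv}) is a perturbed Euler step for (\ref{par}). The error estimate then follows by induction on $n$.

\subsection{Reformulation of one time step}
In this subsection we omit the index $n$ and replace the index $n-1$ by a minus sign. We suppose that Assumption B(i) holds, that $(x_-,V_-)$ satisfies (\ref{con}), and that
\begin{equation}\label{hyp}
u_-=[x_-\ \ Y_-]\in\mathcal D_r,\qquad Y_-=V_-R_-,
\end{equation}
where $R_-$ is upper triangular with positive diagonal. With $\kappa=r^2$ we then have $\|x_-\|_1,\|V_-\|_1\le\kappa$. Put $\mu=\|\tilde x\|$, $\tilde F=\mathcal L\tilde x+\mathcal N(x_-)$ and $f_-=f(x_-,P_-)$.

\begin{lem}\label{lemx}
For small $\eps$, (\ref{sx}) determines $x$ uniquely, and
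\begin{gather}
\|x\|_1\le4\kappa,\qquad \|x-x_-\|\le Q\tau^{1/2},\qquad\|(I+\tau A)x\|\le Q,\notag\\
\|(I+\tau A)x-x_--\tau f_-\|\le Q\tau\|x-x_-\|_1,\label{xdef}\\
\|F(x)-\mu^{-1}\tilde F\|_{-1}\le Q\|x-x_-\|_1.\label{Fdef}
\end{gather}
\end{lem}
\begin{proof}
Let $\delta=\tilde x-x_-$ and $\mathcal H=\mathcal L+A-2P_-\mathcal L$, so that $\|\mathcal Hy\|\le Q\|y\|_1$. Since $\tilde F=F(x_-)+\mathcal L\delta$, the equation for $\tilde x$ is
\begin{equation}\label{xt}
(I+\tau A)\tilde x=x_-+\tau f_-+\tau\mathcal H\delta.
\end{equation}
By (\ref{S}), $\tau S\mathcal H$ has norm at most $Q\tau^{1/2}$ with respect to $\|\cdot\|_1$. Thus (\ref{xt}) is uniquely solvable, and $\|\tilde x\|_1\le\kappa+Q\tau^{1/2}(1+\|\tilde x\|_1)$ gives $\|\tilde x\|_1\le2\kappa$. From (\ref{xt}) and (\ref{S}) we then get
$$\|\delta\|\le Q\tau^{1/2},\qquad\|\delta\|_{-1}\le Q\tau,\qquad\|(I+\tau A)\tilde x\|\le Q.$$
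Multiplying (\ref{sx}) by $x_-^\top$ gives $x_-^\top\delta=\tau x_-^\top\mathcal L\delta$. Consequently
$$|\mu-1|\le|\mu^2-1|\le2|x_-^\top\delta|+\|\delta\|_{-1}\|\delta\|_1\le Q\tau\|\delta\|_1.$$
In particular $\mu\ge1/2$, and the first three bounds follow. The identity $\delta=x-x_-+(\mu-1)x$ gives $\|\delta\|_1\le2\|x-x_-\|_1$ for small $\tau$. Now (\ref{xdef}) and (\ref{Fdef}) follow from
\begin{align*}
(I+\tau A)x-x_--\tau f_-&=\tau\mathcal H\delta-(\mu-1)(I+\tau A)x,\\
F(x)-\mu^{-1}\tilde F&=F(x)-F(x_-)-\mathcal L\delta+(1-\mu^{-1})\tilde F.\qedhere
\end{align*}
\end{proof}

In the rest of this subsection $F$, $J$, $M$ and $B$ are evaluated at $x$. Let $D$ be the diagonal matrix with entries $1-\tau v_{i,-}^\top Jv_{i,-}$. By (\ref{basic}), $\|D-I\|\le Q\tau$.

\begin{lem}\label{lemv}
For small $\eps$, (\ref{sv}) determines $V$ uniquely, $\|V\|_1\le4\kappa$ and $\|\tilde V-V_-\|\le Q\eps^{1/2}$. Moreover,
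\begin{equation}\label{mat}
(I-\tau M)\tilde V=V_-D-2\tau VU,\qquad \tilde V=V\hat R+xx^\top\tilde V.
\end{equation}
Here $U:=\theta\,\mathcal U(V^\top J\tilde V)$ satisfies $\tau\|U\|\le Q\eps$, and $\hat R$ is upper triangular with positive diagonal and singular values in $[3/4,5/4]$.
\end{lem}
\begin{proof}
We use induction on $i$. Suppose that the first $i-1$ directions are defined and that $\|V^{[i-1]}\|_1\le4\kappa$; this is void for $i=1$. No other bound is carried over from earlier steps, so the constants below do not depend on $i$.

The equation for $\tilde v_i$ is
$$(I+\tau A)\tilde v_i=D_{ii}v_{i,-}+\tau(B-2\theta P^{[i-1]}J)\tilde v_i.$$
Since $\|(B-2\theta P^{[i-1]}J)y\|\le Q\|y\|_1$, it is uniquely solvable, in the same way as (\ref{xt}). The first $i$ of these equations combine into
$$\tilde V^{[i]}=S\big((V_-D)^{[i]}+\tau B\tilde V^{[i]}-2\tau V^{[i-1]}U_i\big),\qquad U_i=\theta\,\mathcal U\big((V^{[i-1]})^\top J\tilde V^{[i]}\big).$$
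By (\ref{tri}), $\tau\|U_i\|\le Q\eps\|\tilde V^{[i]}\|_1$. Hence (\ref{S}) gives
$$\|\tilde V^{[i]}\|_1\le(1+Q\tau)\kappa+Q(\tau^{1/2}+\eps)\|\tilde V^{[i]}\|_1,$$
so $\|\tilde V^{[i]}\|_1\le2\kappa$. The same equation now gives $\|\tilde V^{[i]}-V_-^{[i]}\|\le Q\eps^{1/2}$. Since $x_-^\top V_-=0$,
$$\|x^\top\tilde V^{[i]}\|\le\|\tilde V^{[i]}-V_-^{[i]}\|+\|x-x_-\|\le Q\eps^{1/2}.$$
For small $\eps$, the matrix $\hat V^{[i]}=(I-xx^\top)\tilde V^{[i]}$ therefore satisfies $\|\hat V^{[i]}-V_-^{[i]}\|\le1/4$ and $\|\hat V^{[i]}\|_1\le3\kappa$. Its singular values lie in $[3/4,5/4]$. Thus $v_i$ is defined, $\hat V^{[i]}=V^{[i]}\hat R_i$ is a QR factorization, and $\|V^{[i]}\|_1\le\frac43\cdot3\kappa=4\kappa$. This closes the induction, and the case $i=k$ gives the assertions.
\end{proof}

We now define the discrete counterpart of $Y(t)$ by
\begin{equation}\label{defY}
X:=D^{-1}R_-,\qquad R:=(\hat R+2\tau U)X,\qquad Y:=VR,\qquad u:=[x\ \ Y].
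\end{equation}
Because $U$ is strictly upper triangular, $R$ is upper triangular with positive diagonal. Hence $V$ is exactly the orthonormal factor of $Y$. These quantities are used only in the analysis.

\begin{thm}\label{onestep}
Under (\ref{hyp}) and for small $\eps$, there are matrices $\mathcal C$ and $\rho$ such that
\begin{equation}\label{key}
u+\tau Au(I+\mathcal C)=u_-+\tau\Phi(u_-)+\tau\rho,\qquad\|\mathcal C\|\le Q\eps,\quad\|\rho\|\le Q(\eps+\|u-u_-\|_1).
\end{equation}
\end{thm}
\begin{proof}
Lemma \ref{lemv} gives $\|X^{\pm1}\|+\|R^{\pm1}\|+\|Y\|_1\le Q$. Put
$$W:=-2VUX,\qquad b^\top:=x^\top\tilde VX,\qquad C:=-2\tau R^{-1}UX.$$
Then $\tau W=YC$ and $\|C\|+\tau\|W\|_1\le Q\eps$. Multiplied from the right by $X$, the two equations in (\ref{mat}) become
$$(I-\tau M)\tilde VX=Y_-+\tau W,\qquad \tilde VX=Y+\tau W+xb^\top.$$
When the second is inserted into the first, the terms $\tau W$ on the two sides cancel, and
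\begin{equation}\label{Yid}
Y-Y_-=\tau M(Y+\tau W)-(I-\tau M)xb^\top.
\end{equation}

To bound $b$, multiply (\ref{sx}) by $Y_-^\top$. Since $Y_-^\top x_-=0$ and $Y_-^\top P_-=Y_-^\top$, we get $x^\top Y_-=-\tau\mu^{-1}\tilde F^\top Y_-$. Now multiply (\ref{Yid}) by $x^\top$ and use $x^\top Y=0$ and (\ref{M}). This gives
\begin{equation}\label{bid}
(1-\tau F^\top x)\,b^\top=\tau F^\top(Y-Y_-+\tau W)+\tau(F-\mu^{-1}\tilde F)^\top Y_-.
\end{equation}
By (\ref{basic}) and (\ref{Fdef}), $\|b\|\le Q\tau(\eps+\|u-u_-\|_1)$. Lemma \ref{lemx} also gives $\|(I-\tau M)x\|\le\|(I+\tau A)x\|+\tau\|Bx\|\le Q$.

With $M=-A+B$ and $\tau W=YC$, equation (\ref{Yid}) takes the form
\begin{align*}
Y+\tau AY(I+C)={}&Y_-+\tau B(x_-)Y_-\\
&+\big\{\tau(BY-B(x_-)Y_-)+\tau^2BW-(I-\tau M)xb^\top\big\}.
\end{align*}
The term in braces has norm at most $Q\tau(\eps+\|u-u_-\|_1)$. Together with (\ref{xdef}), this proves (\ref{key}) with the block diagonal matrix $\mathcal C=\diag(0,C)$.
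\end{proof}

\subsection{Error estimate}
Let $e_n^x:=x(t_n)-x_n$ and $e_n^{v_i}:=v_i(t_n)-v_{i,n}$.

\begin{thm}\label{main}
Let Assumption B hold and let $\theta\in\{0,1\}$. There are constants $\eps_0,Q>0$, depending only on $T$, $K$ and the function $L$, with the following property. If $\tau(1+\theta\ln k)\le\eps_0$, then the scheme (\ref{sx})--(\ref{sv}) is well defined for $1\le n\le N$, and
\begin{align}
\|e^x_n\|+\max_{1\le i\le k}\|e_n^{v_i}\|+\|P(t_n)-P_n\|&\le Q\tau(1+\theta\ln k),\label{est0}\\
\|e^x_n\|_1+\max_{1\le i\le k}\|e_n^{v_i}\|_1+\|P(t_n)-P_n\|_1&\le Q\tau(t_n^{-1/2}+\theta\ln k).\label{est1}
\end{align}
\end{thm}
\begin{proof}
Fix $r=2r_0$, with $r_0$ from Lemma \ref{reg}. Starting from $u_0=u(0)$ and $R_0=I$, we define $u_n$ by (\ref{defY}) and prove by induction that $u_n\in\mathcal D_r$.

Suppose that $u_0,\dots,u_{n-1}\in\mathcal D_r$. Then the steps $1,\dots,n$ are well defined and (\ref{key}) holds for each of them. Subtracting (\ref{ref}), we find that $\xi_j:=u_j-\bar u_j$ satisfies $\xi_0=0$ and
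\begin{gather*}
\xi_j+\tau A\xi_j(I+\mathcal C_j)=\xi_{j-1}+\tau q_j,\\
q_j=\Phi(u_{j-1})-\Phi(u(t_j))+\rho_j-A\bar u_j\mathcal C_j,\qquad 1\le j\le n.
\end{gather*}
Put $\eta_j=\|\xi_j\|_1$. By Lemma \ref{cons},
$$\|u_{j-1}-u(t_j)\|_1+\|u_j-u_{j-1}\|_1\le\eta_j+2\eta_{j-1}+Q\tau t_j^{-1/2},\qquad\|A\bar u_j\mathcal C_j\|\le Q\eps.$$
Lemma \ref{lip} and (\ref{key}) therefore give
$$\|q_j\|\le Q\big(\eta_j+\eta_{j-1}+\eps+\tau t_j^{-1/2}\big).$$
For small $\eps$ we have $\|\mathcal C_j\|\le1/4$, so Lemma \ref{smooth} applies. Comparison with integrals shows that $\tau\sum_{j\le m}t_{m-j+1}^{-1/2}\le2T^{1/2}$ and $\tau\sum_{j\le m}t_{m-j+1}^{-1/2}t_j^{-1/2}\le\pi$. Hence, with a constant $Q_1$ independent of $n$,
$$\eta_m\le Q_1\eps+Q_1\tau\sum_{j=1}^mt_{m-j+1}^{-1/2}(\eta_j+\eta_{j-1}),\qquad1\le m\le n.$$
Let $\gamma=\pi(4eQ_1)^2$ and $\eta^*=\max_{m\le n}e^{-\gamma t_m}\eta_m$. If $\gamma\tau\le1$, then
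$$\eta^*\le Q_1\eps+2Q_1e^{\gamma\tau}\eta^*\int_0^\infty t^{-1/2}e^{-\gamma t}dt\le Q_1\eps+\tfrac12\eta^*.$$
Thus $\eta_n\le2Q_1e^{\gamma T}\eps$, and Lemma \ref{cons} yields
\begin{equation}\label{uerr}
\|u_n-u(t_n)\|\le Q\eps,\qquad \|u_n-u(t_n)\|_1\le Q(\eps+\tau t_n^{-1/2}).
\end{equation}
The last bound is at most $Q(\eps+\tau^{1/2})$. We choose $\eps_0$, independently of $n$, so that it does not exceed $1/(2r_0)$. Since $u(t_n)\in\mathcal D_{r_0}$, this implies $u_n\in\mathcal D_r$ and closes the induction.

Finally, $V_n$ and $V(t_n)$ are the orthonormal factors of $Y_n$ and $Y(t_n)$. So (\ref{est0}) and (\ref{est1}) follow from (\ref{uerr}) and Lemma \ref{lip}.
\end{proof}

Remarks \ref{exam} and \ref{auto} give two cases in which no hypothesis on the trajectory is needed.

\begin{cor}
Under Assumption A, estimate (\ref{est0}) holds for $\tau(1+\theta\ln k)\le\eps_0$, with $Q$ and $\eps_0$ depending only on $L_0$ and $T$. If the condition $\|\mathcal L\|\le L_0$ is replaced by $\mathcal L=\mathcal L^\top\le L_0I$, the same is true with $Q$ and $\eps_0$ depending only on $L_0$, $T$ and upper bounds for $\|\mathcal Lx_0\|$ and $\|\mathcal LV_0\|$.
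\end{cor}

\section{Sharpness of the estimate}\label{secsharp}
We now test Theorem \ref{main} on an explicit family of problems, which we treat analytically. It shows that for $\theta=1$ the logarithm already appears in the error of the state variable.

\begin{thm}\label{sharp}
For each $T>0$ there are $c>0$ and $k_0$ with the following property. For every $k\ge k_0$ there are a quadratic energy on $\R^{2k}$, with $\mathcal N=0$ and $\|\mathcal L\|\le3$, and initial data satisfying (\ref{con}), such that the scheme with $\theta=1$ has
$$\liminf_{\tau\to0}\ \tau^{-1}\max_{1\le n\le N}\|e_n^x\|\ge c\ln k.$$
\end{thm}

In this section $k$ is large, $0\le t\le1$, and $O(\cdot)$ denotes a bound in the spectral norm with an absolute constant. The Frobenius norm is $\|\cdot\|_{\rm F}$, and $[X,Z]=XZ-ZX$.

Let $h_0=0$ and $h_j=\sin(j\pi/2)/j$ for $j\in\mathbb Z\setminus\{0\}$. These are the Fourier coefficients of $\frac\pi2\operatorname{sign}\cos\phi$, so every submatrix of $(h_{p-q})_{p,q\in\mathbb Z}$ has norm at most $\pi/2$. For symmetric $X$ put $\Omega(X)=\mathcal U(X)^\top-\mathcal U(X)$, and define
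$$H=(h_{p-q})_{p,q=1}^k,\qquad\Omega_0=\Omega(H),\qquad\omega=\|\Omega_0\|.$$
Let $\Theta(t)$ be the orthogonal factor in the QR factorization of $e^{tH}$, and let $H_t=\Theta^\top H\Theta$.

\begin{lem}\label{toda}
We have $\omega\ge\ln k-2$ and $\Theta(t)\Omega(H_t)\Theta(t)^\top=\Omega_0+O(\omega^{1/2})$.
\end{lem}
\begin{proof}
The unit vector $\psi=k^{-1/2}(\mathrm i^p)_{p=1}^k$ gives
$$\omega\ge|\psi^*\Omega_0\psi|=2\sum_{j\le k,\ j\text{ odd}}\Big(\frac1j-\frac1k\Big)\ge\ln k-2.$$
Differentiating the QR factorization shows that $H_t-\Theta^\top\dot\Theta$ is upper triangular. As $\Theta^\top\dot\Theta$ is skew-symmetric, $\dot\Theta=\Theta\,\Omega(H_t)$. Hence $\dot H_t=[H_t,\Omega(H_t)]$, which is the Toda flow, and
$$\ddot H_t=[\dot H_t,\Omega(H_t)]+[H_t,\Omega(\dot H_t)].$$
The first commutator is orthogonal to $\dot H_t$ in the Frobenius inner product. The second has Frobenius norm at most $\pi\|\dot H_t\|_{\rm F}$. Therefore $\|\dot H_t\|_{\rm F}\le e^\pi\|\dot H_0\|_{\rm F}$.

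With $U_0=\mathcal U(H)$ we have $\dot H_0=2[U_0,U_0^\top]$. Let $\Gamma_+$ and $\Gamma_-$ be the matrices $(h_{p-l})$ with rows $1\le p\le k$ and columns $l>k$ and $l\le0$, respectively. Both $U_0U_0^\top+\Gamma_+\Gamma_+^\top$ and $U_0^\top U_0+\Gamma_-\Gamma_-^\top$ have the entries $\sum_{j\ge1}h_jh_{j+|p-q|}$. Thus $[U_0,U_0^\top]=\Gamma_-\Gamma_-^\top-\Gamma_+\Gamma_+^\top$. Since
$$\|\Gamma_\pm\|\le\frac\pi2,\qquad\|\Gamma_\pm\|_{\rm F}^2\le\sum_{p=1}^k\sum_{j\ge p}j^{-2}\le2(1+\ln k),$$
we obtain $\|\dot H_t\|_{\rm F}=O(\omega^{1/2})$. It remains to integrate the identity $\frac d{dt}(\Theta\,\Omega(H_t)\Theta^\top)=\Theta\,\Omega(\dot H_t)\Theta^\top$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose a real unit vector $w$ with $\|\Omega_0w\|=\omega$, and set
$$J=\mathcal L=\begin{pmatrix}H&I\\I&H\end{pmatrix},\qquad E(x)=-\tfrac12x^\top Jx,\qquad V_0=\begin{pmatrix}I\\0\end{pmatrix},\qquad x_0=\begin{pmatrix}0\\w\end{pmatrix}.$$
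Then $\|J\|<3$ and $M(x)=J$. Section 4 applies on $[0,1]$ with $A=I$ and absolute constants. Below, $t_n\le\min\{T,1\}$, and $\tau$ is smaller than a threshold that may depend on $k$; in particular $\tau\omega\le1$. Write $\chi(t)=t\omega+\omega^{1/2}$.

{\it Step 1: the defect.} We have $Y(t)=e^{tJ}V_0=(\cosh2t)^{1/2}Z(t)e^{tH}$, where
$$Z(t)=(\cosh2t)^{-1/2}\begin{pmatrix}\cosh t\ I\\ \sinh t\ I\end{pmatrix}$$
has orthonormal columns. Hence $V=Z\Theta$ and $V^\top JV=H_t+\tanh(2t)I$. A symmetric matrix $X$ satisfies $-2\,\mathcal U(X)=\Omega(X)-X+\diag X$. By Lemma \ref{toda}, and since $Z$ and $Y$ both equal $V_0+O(t)$,
$$W(t):=-2V\mathcal U(V^\top JV)V^\top Y=Z\Omega_0Z^\top Y+O(\omega^{1/2})=V_0\Omega_0+O(\chi(t)).$$
Let $W_n=-2V_nU_nD_n^{-1}R_{n-1}$ be the matrix in (\ref{Yid}), and note that $R_{n-1}=V_{n-1}^\top Y_{n-1}$. For fixed $k$, Lemma \ref{lemv} and (\ref{uerr}) show that $W_n-W(t_n)\to0$ as $\tau\to0$, uniformly in $n$. Therefore $W_n=V_0\Omega_0+O(\chi(t_n))$.

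{\it Step 2: the error of the projector.} Since $A=I$, (\ref{key}) gives $u_n-u_{n-1}=O(\tau)$. Then (\ref{bid}) and (\ref{Fdef}) give $b_n^\top=\tau^2x_n^\top JW_n+O(\tau^2)$, and (\ref{Yid}) becomes
$$Y_n-Y_{n-1}=\tau JY_n+\tau^2(I-x_nx_n^\top)JW_n+O(\tau^2).$$
Put $\Xi=(I-x_0x_0^\top)JV_0\Omega_0=O(\omega)$ and $\Delta_n=Y_n-Y(t_n)$. As $x_n=x_0+O(t_n)$ and $\ddot Y=O(1)$,
$$\Delta_n-\Delta_{n-1}=\tau J\Delta_n+\tau^2\Xi+O(\tau^2\chi(t_n)).$$
Gronwall's inequality gives $\Delta_n=O(\tau t_n\omega)$. Summing the recursion then gives $\Delta_n=\tau t_n\Xi+O(\tau t_n\chi(t_n))$.

The derivative of $\Pi$ at $Y$ in the direction $\Delta$ is $(I-\Pi(Y))\Delta(Y^\top Y)^{-1}Y^\top$ plus its transpose. At $Y(t)$ it differs from its value at $V_0$ by $O(t\|\Delta\|)$, and the Taylor remainder is $O(\|\Delta\|^2)$. Hence
\begin{gather*}
P_n-P(t_n)=\tau t_n(\Sigma+\Sigma^\top)+O(\tau t_n\chi(t_n)),\\
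\Sigma=(I-V_0V_0^\top)\Xi V_0^\top=\begin{pmatrix}0&0\\(I-ww^\top)\Omega_0&0\end{pmatrix}.
\end{gather*}
Let $z=(\Sigma+\Sigma^\top)Jx_0=O(\omega)$. The upper block of $Jx_0$ is $w$, and $w^\top\Omega_0w=0$. So the lower block of $z$ is $\Omega_0w$, and $\|z\|\ge\omega$.

{\it Step 3: the error of the state.} By (\ref{xdef}),
$$x_n-x_{n-1}=\tau(I-x_{n-1}x_{n-1}^\top-2P_{n-1})Jx_{n-1}+O(\tau^2).$$
The exact solution satisfies the same relation, because $\dot P=O(1)$ and thus $\ddot x=O(1)$. Subtracting and using Step 2, we get
\begin{align*}
e_n^x-e_{n-1}^x&=2\tau(P_{n-1}-P(t_{n-1}))Jx(t_{n-1})+O(\tau\|e^x_{n-1}\|+\tau^2)\\
&=2\tau^2t_{n-1}z+O\big(\tau\|e_{n-1}^x\|+\tau^2(t_n^2\omega+\omega^{1/2})\big).
\end{align*}
Gronwall's inequality gives $e_n^x=O(\tau(t_n^2\omega+\omega^{1/2}))$. Summing once more, we obtain an absolute constant $Q_0$ such that
$$\|e_n^x-\tau t_nt_{n-1}z\|\le Q_0\tau(t_n^3\omega+\omega^{1/2}).$$
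Take $t_*=\min\{T,1,1/(2Q_0)\}$ and $n=\lfloor t_*/\tau\rfloor$. Then
$$\liminf_{\tau\to0}\tau^{-1}\|e_n^x\|\ge\tfrac12t_*^2\omega-Q_0\omega^{1/2}\ge\tfrac14t_*^2\ln k$$
for all sufficiently large $k$.
\end{proof}

On the same problems, Theorem \ref{main} bounds the error of the scheme with $\theta=0$ by $Q\tau$, with $Q$ depending only on $T$.

\section{Concluding remarks}
Under Assumption B, the semi-implicit scheme of \cite{ZZZ} is first-order accurate uniformly in the stiffness and the dimension. For fixed $T$ and fixed bounds on the data, its error constant grows at most like $\ln k$, and this growth is attained. The logarithm comes from the triangular sum in (\ref{sv}), and the scheme without that sum has a constant independent of $k$.

The results have the following limits. They concern the time discretization on a finite interval, and $Q$ depends on $T$. The number $K$ is at least the $k$-th smallest eigenvalue of $A$, so for a differential operator on a fixed domain it grows with $k$; the statements about the index are made for fixed $K$. For the Gross--Pitaevskii energy, the mesh-independent bound on the exact state is a hypothesis that we have not derived from the initial data.

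The system (\ref{par}) is a natural starting point for higher-order semi-implicit schemes. For more general equality constraints \cite{YHZ}, one would need a substitute for the cancellation in (\ref{M}). We leave both questions open.

\end{document}
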